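# On the Exact Recovery of Resilient Clusterings in Ordered Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether clusterable data make ordered location problems tractable. An instance is $\alpha$-resilient if its optimal clustering does not change when the distances are multiplied by arbitrary factors in $[1,\alpha]$. We prove that the optimal clustering of every $2$-resilient instance of the discrete ordered median problem with non-increasing nonnegative weights can be computed in polynomial time, together with $(1+\varepsilon)$-optimal centers. The number of centers and the weights are part of the input. Unless $\mathrm{NP}=\mathrm{RP}$, the factor $2$ is best possible, by a known bound for the $p$-center problem, and we show that no constant factor suffices for arbitrary nonnegative weights. The proof rests on a general reduction from ordered to non-ordered optimization. For $13$-resilient instances, we recover the optimal clustering in polynomial time under every symmetric norm. On $m$ points, this clustering belongs to a list of $O(m^{0.6})$ partitions that is computed without knowing the norm.

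## 1. Introduction

Many discrete optimization problems that are hard in general become easy when the data have a clear structure. Facility location is a standard example. If the demand points are sampled from well-separated balls, the linear programming (LP) relaxation of the $p$-median problem is integral with high probability. If the optimal clustering is insensitive to errors in the distances, dynamic programming finds it.

These results use the fact that the objective adds up, or takes the maximum of, costs incurred separately by each cluster. Ordered median objectives lack this property. They sort the allocation distances and weight them by rank, so the price of a distance in one cluster depends on the decisions taken in all the others.

Blanco, Laborda and Martínez-Antón (2025) began the study of exact recovery for these objectives. They showed that sorting can destroy the exactness of the standard LP relaxation, even for very well separated clusters. Their experiments nevertheless found smaller gaps on clusterable data, and they proposed designing algorithms that exploit this property. This leaves a basic question: *does clusterability make ordered problems easy, as it does for the $p$-median?*

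We answer this question for perturbation resilience, a standard deterministic notion of clusterability. For every non-increasing vector of nonnegative weights, resilience to a factor $2$ suffices to recover the optimal clustering in polynomial time. Unless $\mathrm{NP}=\mathrm{RP}$, neither the factor nor the monotonicity assumption can be improved or dropped. With a factor $13$, the conclusion holds for every symmetric norm of the distance vector.

We use the original definition of resilience, in which perturbed distances need not satisfy the triangle inequality. As usual in this setting, resilience is assumed rather than tested, and the object recovered exactly is the partition of the points.

## 2. Related Literature

Our work combines recovery guarantees for clustering with algorithms for ordered objectives.

LP recovery for the $p$-median under random models was studied by Awasthi et al. (2015) and by Del Pia and Ma (2023). Perturbation resilience is due to Bilu and Linial (2012). For center-based clustering, the required factor was lowered from $3$ (Awasthi, Blum and Sheffet, 2012) to $1+\sqrt2$ (Balcan and Liang, 2016), and then to $2$ (Angelidakis, Makarychev and Makarychev, 2017). The last result only needs resilience to metric perturbations. All three concern objectives that are sums or maxima over clusters. For the $p$-center, Balcan, Haghtalab and White (2020) proved that no factor below $2$ suffices unless $\mathrm{NP}=\mathrm{RP}$, and Chekuri and Gupta (2018) obtained LP recovery at factor $2$. Ravichandran and Reyzin (2026) treat the sum of radii by merging two clusters and splitting a third. Our Lemma 8 uses an exchange of the same kind.

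For ordered median problems we refer to Nickel and Puerto (2005). A $k$-sum objective becomes additive once one threshold is fixed (Tamir, 2001; Ogryczak and Tamir, 2003). Hence, with a bounded number of distinct weights, one can try all thresholds and apply the known algorithms. For general weights, approximate thresholds lead to approximation algorithms (Byrka, Sornat and Spoerhase, 2018; Aouad and Segev, 2019; Chakrabarty and Swamy, 2019). In particular, Chen, Li, Rabani and Zhang (2025, Theorem C.5) obtain a $(1+\varepsilon)$-approximation whenever the min-sum problem is polynomial. We borrow the enumeration of monotone threshold sequences from this line of work.

An approximation guarantee does not give recovery, since misplacing a small cluster may change the objective by a vanishing fraction. We need a solution that is exactly optimal for a nearby instance. This is the idea behind the certified algorithms of Makarychev and Makarychev (2020).

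Lists of candidate clusterings were considered by Balcan, Blum and Vempala (2008). Portfolios of solutions that approximate many objectives were studied by Gupta, Moondra and Singh (2023). Our list contains exact optimal clusterings.

### Contribution and Organization

Section 3 fixes the notation. Section 4 reduces convex ordered optimization to min-sum optimization, up to a small perturbation of the data (Theorem 3), and derives our main result (Theorem 7). Section 5 constructs the list (Theorem 10) and treats general norms (Theorem 12). Section 6 gives the lower bounds, and Section 7 concludes. Table 1 summarizes the resulting picture.

| Objective | Resilience factor | Finding the optimal clustering |
|---|---|---|
| Median, center | $2$ | polynomial (Angelidakis et al., 2017) |
| Any non-increasing nonnegative weights | $2$ | polynomial (Theorem 7) |
| Any symmetric norm | $13$ | polynomial (Theorem 12) |
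| Center | below $2$ | hard (Balcan et al., 2020) |
| Arbitrary nonnegative weights | any constant | hard (Theorem 14) |

*Table 1. "Hard" means that no polynomial algorithm exists unless $\mathrm{NP}=\mathrm{RP}$.*

## 3. The Discrete Ordered Median Problem

Let $P$ be a set of $m$ points with a metric $d$, and let $2\le p<m$. Numerical input data are rational. We write $B(u,r)=\{v\in P: d(u,v)\le r\}$.

**Definition 1 (Ordered Median Operator).** For $\lambda,x\in\mathbb R^m_+$, let
$$\mathrm{OM}_\lambda(x)=\sum_{r=1}^m\lambda_r x_{(r)},$$
where $x_{(1)}\ge\dots\ge x_{(m)}$ are the sorted entries of $x$. Shorter vectors are padded with zeros.

Equivalently,
$$\mathrm{OM}_\lambda(x)=\int_0^\infty\ \sum_{r\le |\{i:\,x_i>s\}|}\lambda_r\ ds. \tag{1}$$

Given an objective $F$, the *value* of a set $Q\subseteq P$ of $p$ centers is $F\big((d(u,Q))_{u\in P}\big)$. The discrete ordered median problem (DOMP) minimizes this value for $F=\mathrm{OM}_\lambda$. It is *convex* when $\lambda_1\ge\dots\ge\lambda_m\ge0$ and $\lambda_1>0$. In that case $x\mapsto\mathrm{OM}_\lambda(|x|)$ is a *symmetric norm*, that is, a norm invariant under permutations and sign changes of the coordinates.

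For nonnegative vectors of equal length, write $x\preceq y$ if, for every $k$, the sum of the $k$ largest entries of $x$ is at most that of $y$. This relation is preserved by concatenation. By Fan's dominance theorem (Bhatia, 1997, Chapter IV), $x\preceq y$ implies $F(x)\le F(y)$ for every symmetric norm $F$.

**Definition 2 (Resilience).** An *$\alpha$-perturbation* of $d$ is a symmetric function $d'$ with $d\le d'\le\alpha d$. The instance is *$\alpha$-resilient* if there is a partition $\mathcal C=\{C_1,\dots,C_p\}$, its *optimal clustering*, with the following property. For every $\alpha$-perturbation $d'$ and every set of centers that is optimal for $d'$, every allocation of the points to $d'$-closest centers induces $\mathcal C$.

Our objectives are homogeneous, so we may equally use perturbations with $d/\alpha\le d'\le d$. The optimal centers may vary with $d'$, but each optimal set contains exactly one point of each cluster. Throughout, $c_1,\dots,c_p$ denote optimal centers for $d$, with $c_j\in C_j$.

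For separable objectives, parts 2 and 3 of the next lemma are due to Awasthi et al. (2012) and Angelidakis et al. (2017), respectively. Separability is not needed.

**Lemma 1.** *Consider an $\alpha$-resilient instance whose objective is a symmetric norm.*

1. *If $d'$ is symmetric, $d/\alpha\le d'\le d$, and $d'=d$ inside each cluster, then $d$ and $d'$ have the same optimal value.*
2. *If $u\in C_j$ and $l\ne j$, then $d(u,c_l)>\alpha\, d(u,c_j)$.*
3. *If $\alpha\ge2$, each cluster is connected in every minimum spanning tree of $(P,d)$.*

*Proof.* An optimal closest-center allocation for $d'$ only uses pairs inside clusters, so it has the same cost for $d$. Since $d'\le d$, part 1 follows.

If part 2 fails, lower $d(u,c_l)$ to $d(u,c_j)$. By part 1 the centers remain optimal. Now $u$ may be allocated to $c_l$, a contradiction.

For part 3, let $u\in C_j$ and $v\in C_l$ with $l\neq j$. Part 2 and the triangle inequality give
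$$2d(u,c_j)<d(u,v)+d(v,c_l),\qquad 2d(v,c_l)<d(u,v)+d(u,c_j).$$
Hence $d(u,c_j)<d(u,v)$. If $u\ne c_j$, the first edge of the tree path from $u$ to $c_j$ has length at most $d(u,c_j)$, so it ends in $C_j$. Repeating the argument, the whole path lies in $C_j$. $\square$

We also use the following dynamic program.

**Lemma 2 (Angelidakis et al., 2017).** *Let $T$ be a tree on $P$, and let $f$ be a nonnegative non-decreasing function with $f(0)=0$. In polynomial time one can partition $P$ into $p$ subtrees of $T$, and choose a center in each, so as to minimize $\sum_u f(d(u,c(u)))$. Here $c(u)$ is the center of the subtree containing $u$.*

## 4. Exact Recovery in the Convex DOMP

Lemma 1 reduces the search to partitions of a tree, but Lemma 2 only handles additive objectives. This section supplies the missing reduction.

### 4.1. From Ordered to Non-Ordered Problems

Let $E$ be a finite set with positive lengths $\ell$. Let $\mathcal X$ be a nonempty family of subsets of $E$, each with at most $m$ elements. Write $\mathrm{OM}_\lambda(\ell,X)$ for the ordered median of $(\ell(e))_{e\in X}$. A *min-sum oracle* receives costs $f\ge0$ on $E$ and returns a member of $\mathcal X$ that minimizes $f(X)=\sum_{e\in X}f(e)$.

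**Theorem 3.** *Let $\lambda_1\ge\dots\ge\lambda_m\ge0$ and $0<\varepsilon\le1$. One can compute costs $f\ge0$ such that every minimizer $S$ of $f$ over $\mathcal X$ also minimizes $\mathrm{OM}_\lambda(\ell^S,\cdot)$ over $\mathcal X$, for explicit lengths*
$$\ell\le\ell^S\le(1+\varepsilon)\ell .$$
*The algorithm makes $|E|\,(m/\varepsilon)^{O(1/\varepsilon)}$ oracle calls, and its remaining work is polynomial for fixed $\varepsilon$. The costs $f$, and all costs passed to the oracle, are non-decreasing functions of $\ell$.*

Lengths and weights may both span exponentially large ranges. Their small values cannot simply be discarded, because we want exact optimality. We therefore linearize the objective one length at a time, starting from the largest, and look only a logarithmic number of steps ahead.

Set $q=1+\varepsilon/4$ and $\delta=1-1/q$, so that $q^3\le1+\varepsilon$. Round the lengths and the positive weights up to integer powers of $q$. Call the results $\bar\ell$ and $\mu$, and put $\mu_{m+1}=0$. Let $s_1<\dots<s_J$ be the values of $\bar\ell$, and let $s_0=0$. Define
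$$w_j=s_j-s_{j-1},\qquad N_j(X)=|\{e\in X:\bar\ell(e)\ge s_j\}|,\qquad H(N)=\sum_{r\le N}\mu_r .$$
Then $w_j\ge\delta s_j$ and, by (1),
$$\Phi(X):=\mathrm{OM}_\mu(\bar\ell,X)=\sum_{j=1}^J w_jH(N_j(X)).$$

For a slope $g\ge0$, consider the affine function $L_g(N)=gN+\sum_r(\mu_r-g)_+$. It satisfies
$$L_g(N)-H(N)=\sum_{r\le N}(g-\mu_r)_++\sum_{r>N}(\mu_r-g)_+\ge0. \tag{2}$$
We say that $g$ is *tight at $N$* if this difference is zero. Three facts follow from (2).

- **(a)** The slope $\mu_{N+1}$ is tight at $N$.
- **(b)** $L_0(N)-H(N)\le m\mu_{N+1}$.
- **(c)** If $g$ is zero or a power of $q$, and is not tight at $N$, then $L_g(N)-H(N)\ge\delta\mu_{N+1}$.

To see (c), note that either $g<\mu_{N+1}$, or $N\ge1$ and $g>\mu_N$. In the first case $\mu_{N+1}-g\ge\delta\mu_{N+1}$. In the second, $g-\mu_N\ge\delta g\ge\delta\mu_{N+1}$.

Let $\gamma_j(X)=\mu_{N_j(X)+1}$, which is non-decreasing in $j$. The algorithm fixes slopes $g_J,\dots,g_1$ in this order. Once the slopes $g_i$ with $i>j$ are fixed, define
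$$V_j(X)=\sum_{i>j}w_iL_{g_i}(N_i(X))+\sum_{i\le j}w_iH(N_i(X)).$$
Thus $V_J=\Phi$ and $V_j\ge\Phi$ for all $j$. Moreover, $V_0(X)$ equals a constant plus $f(X)$, where
$$f(e)=\sum_{i:\ s_i\le\bar\ell(e)}w_ig_i. \tag{3}$$

**Lemma 4.** *Let $1\le j\le J$ and $g_{j+1},\dots,g_J\ge0$. With $(m/\varepsilon)^{O(1/\varepsilon)}$ oracle calls one can find $Y\in\mathcal X$ such that*
$$V_j(Y)\le V_j(X)+\delta w_j\gamma_j(X)\qquad\text{for all }X\in\mathcal X .$$

*Proof.* Let $\tau=\delta^2/(2m)$ and $W=1+\lfloor\log_q(1/\tau)\rfloor$. For each $g\in\{\mu_1,\dots,\mu_{m+1}\}$, enumerate the non-decreasing sequences $h=(h_1,\dots,h_j)$ that take values in $\{0\}\cup\{gq^{-k}:0\le k<W\}$ and vanish whenever $s_i<\tau s_j$. At most $W$ indices $i\le j$ have $s_i\ge\tau s_j$. So the number of sequences is at most
$$(m+1)\binom{2W}{W}=(m/\varepsilon)^{O(1/\varepsilon)}.$$

For each $h$, define
$$U_h(X)=\sum_{i>j}w_iL_{g_i}(N_i(X))+\sum_{i\le j}w_iL_{h_i}(N_i(X)).$$
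Then $U_h\ge V_j$, and $U_h$ is a constant plus a sum of costs of the form (3). One oracle call minimizes it. Among the sets returned, let $Y$ have the least value of $V_j$.

Fix $X\in\mathcal X$ and let $g=\gamma_j(X)$. Set $h_i=\gamma_i(X)$ if $s_i\ge\tau s_j$ and $\gamma_i(X)\ge\tau g$, and set $h_i=0$ otherwise. This sequence was enumerated. By (a) and (b),
$$U_h(X)-V_j(X)\le mg\sum_{i:\,s_i<\tau s_j}w_i+m\tau g\sum_{i\le j}w_i\le2m\tau gs_j=\delta^2gs_j\le\delta w_jg .$$
Since $V_j(Y)\le\min U_h\le U_h(X)$, the claim follows. $\square$

The algorithm proceeds as follows, for $j=J,\dots,1$.

1. Compute $Y$ as in Lemma 4.
2. Let $S_j$ be whichever of $Y$ and $S_{j+1}$ has the smaller value of $V_j$. For $j=J$, let $S_J=Y$.
3. Fix $g_j=\gamma_j(S_j)$.

It returns the costs (3). By (a), $V_{j-1}(S_j)=V_j(S_j)$, so the values $V_j(S_j)$ never increase during the run. Hence every minimizer $S$ of $f$ satisfies
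$$V_0(S)\le V_j(S_j)\le V_j(X)+\delta w_j\gamma_j(X)\qquad\text{for all }j\ge1,\ X\in\mathcal X. \tag{4}$$

The next lemma charges the error in (4) to the elements on which $S$ and $X$ differ.

**Lemma 5.** *Let $S$ minimize $f$, let $X\in\mathcal X$, and let $Z=S\cap X$. Then*
$$\Phi(S)-\Phi(Z)\le q\,\big(\Phi(X)-\Phi(Z)\big).$$

*Proof.* Put $a=\Phi(S)-\Phi(Z)$ and $b=\Phi(X)-\Phi(Z)$. Both are nonnegative. If every $g_j$ is tight at $N_j(X)$, then $\Phi(S)\le V_0(S)\le V_0(X)=\Phi(X)$, so $a\le b$.

Otherwise, let $j$ be the largest index such that $g_j$ is not tight at $N_j(X)$. Then $V_j(X)=\Phi(X)$, and (4) gives
$$V_0(S)\le\Phi(X)+\delta w_j\gamma_j(X). \tag{5}$$

If $N_j(S)=N_j(X)$, then (c) gives $V_0(S)\ge\Phi(S)+\delta w_j\gamma_j(X)$. Together with (5), this again yields $a\le b$.

If $N_j(S)\ne N_j(X)$, let $N$ be the smaller of the two counts. We have $N_j(Z)\le N$, and the larger count is at least $N+1$. The $j$th term of $\Phi$ alone therefore shows that
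$$\max\{a,b\}\ge w_j\mu_{N+1}\ge w_j\gamma_j(X).$$
By (5) and $\Phi(S)\le V_0(S)$, we get $a\le b+\delta\max\{a,b\}$. This implies $a\le b/(1-\delta)=qb$. $\square$

*Proof of Theorem 3.* It remains to convert the rounding of the weights into a perturbation of the lengths. Let $\ell^S=\bar\ell$ on $S$ and $\ell^S=q^2\bar\ell$ outside $S$. Then $\ell\le\ell^S\le q^3\ell$.

Fix $X\in\mathcal X$ and let $Z=S\cap X$. For $t\ge0$, define
$$\psi(t)=\mathrm{OM}_\lambda\big(\bar\ell|_Z,\ t\,\bar\ell|_{X\setminus Z}\big)-\mathrm{OM}_\lambda(\bar\ell,Z).$$
The function $\psi$ is convex and $\psi(0)=0$, so $q^2\psi(1)\le\psi(q^2)$. For $Y\in\{S,X\}$, formula (1) gives
$$\mathrm{OM}_\lambda(\bar\ell,Y)-\mathrm{OM}_\lambda(\bar\ell,Z)=\sum_jw_j\sum_{N_j(Z)<r\le N_j(Y)}\lambda_r ,$$
and the same identity holds for $\mu$. Since $\lambda\le\mu\le q\lambda$, Lemma 5 yields
$$\mathrm{OM}_\lambda(\bar\ell,S)-\mathrm{OM}_\lambda(\bar\ell,Z)\le\Phi(S)-\Phi(Z)\le q\big(\Phi(X)-\Phi(Z)\big)\le q^2\psi(1)\le\psi(q^2).$$
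This says that $\mathrm{OM}_\lambda(\ell^S,S)\le\mathrm{OM}_\lambda(\ell^S,X)$.

Lemma 4 is used $J\le|E|$ times. For fixed $\varepsilon$, all numbers involved have polynomial encoding length. $\square$

The theorem has an immediate interpretation as LP recovery.

**Corollary 6.** *In the setting of Theorem 3, suppose that $X^\star$ is the only minimizer of $\mathrm{OM}_\lambda(\ell',\cdot)$ whenever $\ell\le\ell'\le(1+\varepsilon)\ell$. Identifying sets with incidence vectors, $X^\star$ is the only optimal solution of $\min\{f^\top x: x\in\operatorname{conv}\mathcal X\}$.*

*Proof.* Every optimal vertex $S$ minimizes $\mathrm{OM}_\lambda(\ell^S,\cdot)$, so $S=X^\star$. $\square$

Such instances of the convex ordered shortest path or perfect matching problem are thus solved by the classical LP, after a polynomial-time change of its costs.

### 4.2. Recovery at Factor Two

**Theorem 7.** *For each fixed $0<\varepsilon\le1$, there is a polynomial-time algorithm that returns the optimal clustering of every $2$-resilient instance of the convex DOMP, with $p$ and $\lambda$ part of the input. It also returns centers that are optimal for some $(1+\varepsilon)$-perturbation of $d$. In particular, their value is at most $1+\varepsilon$ times the optimum.*

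*Proof.* Let $T$ be a minimum spanning tree of $(P,d)$. Let $E$ be the set of unordered pairs of points, and let $\ell=d$. Each partition of $T$ into $p$ subtrees, with a center in each, defines the set of pairs $\{u,c(u)\}$ with $u\ne c(u)$. Let $\mathcal X$ be the family of these sets. Lemma 2 provides the oracle needed in Theorem 3.

We obtain $S\in\mathcal X$, with set of centers $Q$, and a $(1+\varepsilon)$-perturbation $d'=\ell^S$ for which $S$ is optimal within $\mathcal X$. By resilience, an optimal closest-center allocation for $d'$ induces $\mathcal C$. By Lemma 1(3), it belongs to $\mathcal X$. Thus $Q$ is optimal for $d'$ among all sets of $p$ centers. Allocating each point to its $d'$-closest center in $Q$ gives $\mathcal C$. The bound on the value follows from $d\le d'\le(1+\varepsilon)d$. $\square$

**Remark 1.** If every set of centers that is optimal for a $(1+\varepsilon)$-perturbation is also optimal for $d$, the algorithm solves the DOMP exactly. The factor $2$ cannot be lowered for the class of convex weights unless $\mathrm{NP}=\mathrm{RP}$, since this class contains the $p$-center (Balcan et al., 2020).

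## 5. Exact Recovery for Symmetric Norms

The argument above relies on formula (1), which has no analogue for a general norm. We now use only the relation $\preceq$ to produce a few candidates, and consult the norm at the very end.

### 5.1. A List That Does Not Depend on the Objective

Consider an instance that is $\alpha$-resilient for some symmetric norm, with $\alpha\ge13$. Put
$$n_j=|C_j|,\qquad t_j=\frac{1}{\alpha-1}\min_{l\ne j}d(c_j,c_l),$$
and let $\rho(u)$ be the distance from $u$ to its center. We claim that
$$\rho(u)<t_j\quad\text{for }u\in C_j,\qquad\qquad d(C_j,P\setminus C_j)>(\alpha-3)t_j. \tag{6}$$
Lemma 1(2), applied to the other center nearest to $c_j$, gives $\alpha\rho(u)<\rho(u)+(\alpha-1)t_j$. This is the first inequality. For $v\notin C_j$, the same lemma gives
$$(\alpha-1)t_j\le d(v,c_j)+\rho(v)<(1+1/\alpha)\,d(v,c_j).$$
Hence $d(v,c_j)>(\alpha-2)t_j$, and the second inequality follows from the first.

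Call a set $A\subsetneq P$ *isolated* if $d(A,P\setminus A)>5\operatorname{diam}A$. By (6), every cluster is isolated.

**Lemma 8.** *If $r\ge t_j$ and $r\,|B(u,r)|\ge n_jt_j$ for some $j$, then $\rho(u)<3r$.*

*Proof.* Suppose that $\rho(u)\ge3r$, with $u\in C_i$. Then $t_j\le r<t_i$, so $i\ne j$, and $B=B(u,r)$ lies in $C_i$ by (6).

Divide all distances between different clusters by $\alpha$, and replace the center $c_j$ by $u$. Allocate $B$ to $u$. Allocate $C_j$ to the original center $c_l$, $l\ne j$, nearest to $c_j$. The new distances are at most $r$ on $B$. On $C_j$ they are at most $(t_j+(\alpha-1)t_j)/\alpha=t_j\le r$.

Thus the new vector on $B\cup C_j$ has entries at most $r$ and sum at most $r|B|+n_jt_j\le2r|B|$. The old vector has $|B|$ entries that are at least $2r$. Therefore the new vector is $\preceq$ the old one, and the value has not increased. By Lemma 1(1), the new centers are optimal for the perturbation. None of them lies in $C_j$, a contradiction. $\square$

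The lemma suggests guessing the pairs $(t_j,n_jt_j)$. For a finite nonempty set $\Sigma$ of pairs of positive numbers, define
$$r_\Sigma(u)=\min\{r:\ r\ge t\text{ and }r\,|B(u,r)|\ge M\text{ for some }(t,M)\in\Sigma\}.$$
The procedure $\mathrm{Greedy}(\Sigma)$ scans the points in non-decreasing order of $r_\Sigma$. It keeps $u$ if $B(u,3r_\Sigma(u))$ is disjoint from the corresponding balls of the points kept earlier. It then allocates every point to a closest kept point. This greedy rule follows Plesník (1987), and the radii resemble those of Mettu and Plaxton (2003).

Let $\kappa=(\alpha-3)/3$, and let $\langle x\rangle$ be the least integer power of $\kappa$ that is at least $x$. Let $\Sigma^\star$ consist of the coordinatewise minimal pairs among $(\langle t_j\rangle,\langle n_jt_j\rangle)$, $j=1,\dots,p$. Omitting the other pairs does not change the radii.

**Lemma 9.** *$\mathrm{Greedy}(\Sigma^\star)$ returns $\mathcal C$.*

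*Proof.* Write $r=r_{\Sigma^\star}$. By Lemma 8, the ball $B(u,3r(u))$ contains the center of $u$. So at most one point of each cluster is kept.

Since $C_j\subseteq B(c_j,\kappa t_j)$, we have $r(c_j)\le\kappa t_j$. If $c_j$ is not kept, its ball meets the ball of a kept point $u$ with $r(u)\le r(c_j)$. Both balls have radius at most $3\kappa t_j=(\alpha-3)t_j$. By (6), their common point lies in $C_j$, and then so does $u$.

Thus exactly one point of each cluster is kept. As the clusters are isolated, the allocation gives $\mathcal C$. $\square$

**Theorem 10.** *Let $\alpha\ge13$, $\kappa=(\alpha-3)/3$ and $L=\lceil\log_\kappa m\rceil$. From $(P,d)$, $p$ and $\alpha$ alone, one can compute in polynomial time a list of at most $(L+2)2^L$ partitions. It contains the optimal clustering for every symmetric norm under which the instance is $\alpha$-resilient. For $\alpha=13$, the list has $O(m^{0.6})$ members.*

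*Proof.* By Lemma 9, it suffices to enumerate the possible sets $\Sigma^\star$. Let $t=\min_jt_j$. The pairs of $\Sigma^\star$ are incomparable, so they can be numbered in such a way that
$$\langle t\rangle=t^{(1)}<\dots<t^{(h)}\le M^{(h)}<\dots<M^{(1)}\le\kappa^L\langle t\rangle .$$
They are determined by the set of numbers in this chain. One matches the smallest number with the largest and continues inwards, matching a leftover middle number with itself. This set contains $\langle t\rangle$ and is contained in $\{\kappa^i\langle t\rangle:0\le i\le L\}$. So there are at most $2^L$ possibilities for each value of $\langle t\rangle$.

To locate $t$, let $\Delta$ be the $(p-1)$th largest edge length of a minimum spanning tree. By Lemma 1(3), exactly $p-1$ tree edges join different clusters. By (6), each is longer than $3\kappa t$, so $\Delta>3\kappa t$.

On the other hand, a cluster with $t_j=t$ is left by a tree edge of length at most $(\alpha-1)t\le6\kappa mt$. Also, $r_{\Sigma^\star}(u)\le\kappa mt$ for every $u$, so Lemma 8 shows that edges inside clusters are shorter than $6\kappa mt$. Hence at most $p-2$ tree edges are longer than $6\kappa mt$, and $\Delta\le6\kappa mt$.

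We conclude that $\Delta/(6\kappa m)\le t<\Delta/(3\kappa)$. The ratio of these bounds is $2m\le\kappa^{L+1}$, which leaves at most $L+2$ values for $\langle t\rangle$. Finally, $\log2/\log(10/3)<0.58$. $\square$

### 5.2. Selecting the Optimal Clustering

We cannot simply evaluate each candidate with approximately optimal centers. A slightly better center in a large cluster could outweigh a wrong decision about a small one. We therefore choose centers consistently across the whole list.

Take $\alpha=13$, and keep only the candidates that consist of exactly $p$ isolated classes. Let $\mathcal L$ be the family of all their classes, together with the singletons.

Any two members $A,B$ of $\mathcal L$ are nested or disjoint. Otherwise, points $u\in A\cap B$, $a\in A\setminus B$ and $b\in B\setminus A$ would satisfy $d(u,a)<d(u,b)<d(u,a)$. The *children* of a non-singleton $A\in\mathcal L$ are the maximal members of $\mathcal L$ properly contained in $A$. They partition $A$.

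**Definition 3 (Representatives).** A singleton is represented by its only point. For any other $A\in\mathcal L$, let $\operatorname{rep}(A)$ minimize $s_A(w)=\sum_{u\in A}d(u,w)$ among the representatives $w$ of its children.

A $1$-median approximates all $k$-sum objectives at once (see Han, Jerrett and Anshelevich, 2023). We need the following variant of this fact.

**Lemma 11.** *Let $A\in\mathcal L$ and $c=\operatorname{rep}(A)$.*

1. *If $B\in\mathcal L$ and $c\in B\subseteq A$, then $\operatorname{rep}(B)=c$.*
2. *If $w\in A\setminus\{c\}$ and $A'=A\setminus\{c,w\}$, then $(d(u,c))_{u\in A'}\preceq\frac{15}4(d(u,w))_{u\in A'}$.*

*Proof.* Part 1 follows by induction, because $c$ represents the child of $A$ that contains it.

Next we show, also by induction, that $s_A(c)\le\frac65s_A(w)$ for every $w\in A$. Let $B$ be the child containing $w$, and let $c'=\operatorname{rep}(B)$. Then $s_B(c')\le\frac65s_B(w)$. For $u\in A\setminus B$, isolation gives $d(u,c')\le d(u,w)+\operatorname{diam}B\le\frac65d(u,w)$. Hence $s_A(c)\le s_A(c')\le\frac65s_A(w)$.

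For part 2, we may assume that $n=|A'|\ge1$. Put $e=d(c,w)$, $a=\sum_{u\in A'}d(u,w)$ and $b=\sum_{u\in A'}d(u,c)$. We have shown that $b+e\le\frac65(a+e)$. By the triangle inequality,
$$ne\le a+b\le\tfrac{11}5a+\tfrac15e,$$
so $e\le\frac{11}4\cdot\frac an$. Now $d(u,c)\le d(u,w)+e$, and the $k$ largest values of $d(u,w)$ on $A'$ sum to at least $ka/n$. The claim follows. $\square$

**Theorem 12.** *For every symmetric norm $F$, the optimal clustering of a $13$-resilient instance can be computed in polynomial time, using $O(m^{0.6})$ evaluations of $F$.*

*Proof.* Score each remaining candidate by applying $F$ to the distances from the points to the representatives of their classes. The clustering $\mathcal C$ is among the candidates. We show that it has the strictly smallest score.

Let $\mathcal S\ne\mathcal C$ be another candidate. Write $C(u)$ and $S(u)$ for the classes containing $u$, and put
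$$x_u=d(u,\operatorname{rep}C(u)),\qquad y_u=d(u,\operatorname{rep}S(u)).$$
Suppose that $F(y)\le F(x)$. Define $d'$ by dividing the distances of the pairs $\{u,\operatorname{rep}C(u)\}$ by $15/4$, and the distances between different clusters of $\mathcal C$ by $13$.

An optimal solution for $d'$ induces $\mathcal C$. In a cluster $C$, compare the center $c=\operatorname{rep}(C)$ with any other center $w$. Both $d'$-distance vectors have an entry $0$ and an entry $d'(c,w)$. By Lemma 11(2), the remaining entries for $c$ are $\preceq$ those for $w$. Therefore the optimal value for $d'$ is $\frac4{15}F(x)$.

Let $y'_u=\frac{15}4d'(u,\operatorname{rep}S(u))$. We claim that
$$y'_u\le\tfrac{11}{16}x_u+\tfrac5{16}y_u. \tag{7}$$
There are three cases.

- If $\operatorname{rep}S(u)=\operatorname{rep}C(u)$, then $y'_u=x_u=y_u$.
- If $\operatorname{rep}S(u)\notin C(u)$, then $y'_u=\frac{15}{52}y_u\le\frac5{16}y_u$.
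- Otherwise, the classes $S(u)$ and $C(u)$ being nested, Lemma 11(1) forces $S(u)\subsetneq C(u)$ and $\operatorname{rep}C(u)\notin S(u)$. Isolation of $S(u)$ gives $x_u\ge5y_u$. So the right side of (7) is at least $\frac{15}4y_u\ge y'_u$.

By (7) and convexity, $F(y')\le F(x)$. Hence the representatives of $\mathcal S$ are optimal centers for $d'$.

However, $\mathcal S$ and $\mathcal C$ are distinct partitions into $p$ classes that are pairwise nested or disjoint. Some cluster of $\mathcal C$ therefore contains two classes of $\mathcal S$, and so two of these centers. This contradicts resilience. $\square$

## 6. On Some Extremal Instances

For fixed $\alpha$ and large $m$, the list of Theorem 10 has size $m^{O(1/\log\alpha)}$. This order of the exponent is necessary, even for convex ordered medians.

**Proposition 13.** *Let $\alpha\ge2$ and $\beta=\lceil8\alpha\rceil$, and let $L\geq 2$ be even. There is an ultrametric on $m\le4\beta^{3L}$ points with $\binom L{L/2}=m^{\Omega(1/\log\alpha)}$ distinct partitions into $p=3L/2$ classes, each of which is the optimal clustering of an $\alpha$-resilient convex DOMP on this space.*

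*Proof.* For $h=1,\dots,L$, *site* $h$ consists of two groups of $n_h=\beta^{3h}$ points each. The distance is $\eta$ inside a group, $D_h=\beta^{-2h}$ between the two groups of site $h$, and $G$ between sites. Here $0<\eta<\min\{1/m,D_L/\alpha\}$ and $G>\alpha\beta m$.

Fix $I\subseteq\{1,\dots,L\}$ with $|I|=L/2$, and let $n_0=0$. For $2n_{h-1}<r\le2n_h$, put $\lambda_r=\beta^{-h}$ if $h\in I$, and $\lambda_r=\beta^{1-h}$ otherwise. The remaining weights are zero. These weights are non-increasing. For $h\in I$, a vector of $n_h$ entries equal to $D_h$ has ordered median at most
$$1+2\beta\sum_{i<h}\beta^{2i-2h}\le2. \tag{8}$$

Let $\mathcal C_I$ be the partition that keeps the sites in $I$ whole and splits the others into their two groups. Let $Q$ be optimal for an $\alpha$-perturbation $d'$. By the choice of $G$, every site contains a center.

Let $A$ be the set of sites in $I$ with at least two centers. Let $B$ be the set of sites outside $I$ in which some group has no center. Counting centers gives $|A|\le|B|$. If $B$ is empty, then $Q$ has one center in each class of $\mathcal C_I$, and it induces $\mathcal C_I$.

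Suppose that $B$ is nonempty. Let $z$ be the vector of $d'$-distances to $Q$ from the points in the centerless groups of the sites in $I\setminus A$. Keep the centers of these sites, and place one center in every other class of $\mathcal C_I$. By (8) and subadditivity, this solution has value less than $\mathrm{OM}_\lambda(z)+2\alpha|A|+\alpha$.

On the other hand, the value of $Q$ is at least $\mathrm{OM}_\lambda(z')$, where $z'$ is obtained from $z$ by appending $n_h$ entries $D_h$ for each $h\in B$. Let $h\in B$ and $D_h/2<s<D_h$. At most $\sum_{i\le h}n_i\le2n_h$ entries of $z'$ exceed $s$, and at least $n_h$ of them were appended. By (1),
$$\mathrm{OM}_\lambda(z')-\mathrm{OM}_\lambda(z)\ge\sum_{h\in B}\tfrac12D_h\,n_h\,\beta^{1-h}=\tfrac12\beta|B|\ge4\alpha|B| .$$
Since $4\alpha|B|>2\alpha|A|+\alpha$, this contradicts the optimality of $Q$. $\square$

Our last result shows that convexity is essential in Theorem 7.

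**Theorem 14.** *Fix $\alpha\ge1$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds the optimal clustering of every $\alpha$-resilient DOMP with arbitrary nonnegative weights, even on ultrametrics.*

*Proof.* Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds the satisfying assignment of every CNF formula that has exactly one (Valiant and Vazirani, 1986). Take such a formula, with $n$ variables. Number its variables and clauses together from $1$ to $R$. A literal *meets* $s$ if $s$ is its variable or a clause containing it. The sets of $n$ literals that meet every $s$ are exactly the satisfying assignments.

For each of the $2n$ literals $j$, create two identical groups of $b=2R+1$ points. Give the points heights in $\{0,\dots,R\}$ so that, for $1\le s\le R$, each of the two groups has exactly
$$e_{js}=2(R+1-s)-\mathbf 1[j\text{ meets }s]$$
points of height at least $s$. These numbers decrease in $s$ and are smaller than $b$, so every group has a point of height $0$.

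Fix an integer $K>\alpha(R+2)$. Distinct points of the same group are at distance $K^h$, where $h$ is the larger of their heights. The distance is $K^{R+1}$ between the two groups of a literal, and $K^{R+2}$ between groups of different literals. This is an ultrametric on $m=4nb$ points. Let $p=3n$, and define
$$k_{R+2}=0,\qquad k_{R+1}=nb,\qquad k_s=nb+\sum_je_{js}+2n(R+1-s)-1\quad(1\le s\le R).$$
These integers are distinct and smaller than $m$. Put $\lambda_{k_s+1}=K^{1-s}$ for $1\le s\le R+2$, and let all other weights be zero.

Say that $Q$ *passes test $s$* if at most $k_s$ points are at distance at least $K^s$ from $Q$. The term of the objective with weight $\lambda_{k_s+1}$ is at most $1$ if $Q$ passes test $s$, and at least $K$ otherwise.

Tests $R+2$ and $R+1$ are both passed exactly when every literal has a center in one of its groups and no group has two centers. In that case exactly $n$ literals, which we call *chosen*, have a center in both groups. For $s\le R$, the number of points at distance at least $K^s$ is then at least
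$$nb+\sum_je_{js}+\sum_{j\text{ chosen}}e_{js}=k_s+1-|\{j\text{ chosen}: j\text{ meets }s\}| .$$
Equality holds when all centers have height $0$.

Thus the satisfying assignment gives a set of centers that passes every test. Its value under any $\alpha$-perturbation is at most $\alpha(R+2)<K$. So every optimal set for such a perturbation passes every test, and its chosen literals form the unique satisfying assignment.

Since $K>\alpha$, the closest-center allocation separates the two groups of each chosen literal and joins the two groups of every other literal. The instance is therefore $\alpha$-resilient, and its optimal clustering reveals the assignment. $\square$

## 7. Conclusion

The failure of the standard LP relaxation on ordered problems does not prevent exact recovery of the clustering. The factor $2$ known to suffice for the median and the center suffices for every convex ordered median, and the factor $13$ suffices for every symmetric norm. In the latter case, the metric and the number of centers narrow the optimal clustering down to a sublinear number of candidates. For arbitrary nonnegative weights, the problem remains hard under any constant amount of resilience.

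**Future Research**

We do not know whether the factor $13$ can be lowered to $2$ for all symmetric norms. Our proofs use non-metric perturbations, and we leave open whether Theorem 7 holds under resilience to metric perturbations alone. Finally, we have not tested the algorithms computationally. The list of Theorem 10 is cheap to build and could supply initial solutions to exact methods for many weight vectors at once.
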